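\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\unk}{\mathord{?}}
\newcommand{\examplebox}[1]{\begin{center}\fbox{\begin{minipage}{0.9\linewidth}
\small\centerline{\textsc{Running Example}}\smallskip #1\end{minipage}}\end{center}}

\title{Learning with One-Sided Hints:\\ Short Proofs and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Daum\'e's theorem that noise tolerance, a weakly useful predictor
and a discriminating constraint make a class ``PAC-learnable with one-sided
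hints.''  Its conclusion does not specify a label budget.  With the ordinary
PAC budget, we prove it in two sentences.  With the small budget that was
intended, we show that it is false: under all of its hypotheses, unlimited
hints may save only a constant factor in labels.  We then give short,
complete proofs of two corrected versions, each of which adds an
independence assumption and needs no labels at all.
\end{abstract}

\section{Introduction}

Labels for one task can rule out labels for another.  Daum\'e~\cite{daume}
uses such ``hints'' to filter the output of a self-trained predictor.  His
main result (Theorem~1 of~\cite{daume}, here the \emph{hints theorem}) is
meant to show that a sufficiently selective filter lets hints replace most
of the labeled data.

The following problem shows what stands in the way of a proof.  There are
four inputs and two labels.  A hint either names the correct label or is
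``$\unk$'', which permits both.

\begin{center}
\begin{tabular}{rcccc}
\hline
 & $x_1$ & $x_2$ & $x_3$ & $x_4$\\
\textbf{Probability:} & $3/8$ & $3/8$ & $1/8$ & $1/8$\\
\textbf{Hint:} & 1 & 2 & $\unk$ & $\unk$\\
\textbf{Initial predictor $h$:} & 2 & 1 & 1 & 1\\
\hline
\textbf{Target $f$:} & 1 & 2 & 1 & 2\\
\textbf{Target $f'$:} & 1 & 2 & 2 & 1\\
\hline
\end{tabular}
\end{center}

Which target is the true one?  Both satisfy every hypothesis of the hints
theorem, and both produce the same hinted data.  Only a label on $x_3$ or
$x_4$ can separate them.  Splitting these two inputs into many pieces forces
a learner to ask for many labels.

Consequently, we cannot offer a simpler proof of the intended claim, since
it has no proof.  We prove the formal statement with the ordinary label
budget (Theorem~\ref{thm:plain}), and show that in general this budget cannot
be improved beyond a constant factor (Theorem~\ref{thm:lower}).  We then
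recover the intended conclusion under additional assumptions
(Theorems~\ref{thm:pred} and~\ref{thm:hint}).  Section~\ref{sec:background}
reviews the earlier arguments.  Section~\ref{sec:model} gives the
definitions, algorithms and results, with the table above as a running
example.  All proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

The hints theorem is modeled on the co-training theorem of Blum and
Mitchell~\cite{bm}.  They consider binary labels and inputs with two views
that are \emph{independent given the label}.  The mistakes of a predictor on
one view then look like random noise from the other view, so a
noise-tolerant learner can train on its predictions.  Under the same
independence assumption, Dasgupta et al.~\cite{dlm} give multiclass
generalization bounds, and Balcan and Blum~\cite{bb} learn from unlabeled
data and a single labeled example.

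The hints theorem makes no independence assumption.  The only argument for
it that we know is the sketch in~\cite{daume}, which aims to bound, for each
true label, the probability that a prediction is wrong \emph{and} passes the
filter.  Such a bound is not enough, for two reasons.  The noise rate of the
retained data is the probability of being wrong \emph{given} that the filter
is passed, and this can be large even when few predictions pass.  Also, the
retained mistakes may sit on a fixed set of inputs, while the learner is
only assumed to tolerate random ones.

\section{Model}\label{sec:model}

Inputs are drawn from a distribution $\cD$ on $\cX$.  The target $f$ lies in
a class $\cC$ of functions from $\cX$ to $\cY=\{1,\dots,K\}$, where $K\ge2$.
We also have a hint function $f_1:\cX\to\cY_1$, a constraint
$\chi:\cY_1\times\cY\to\{0,1\}$ and an initial predictor $h:\cX\to\cY$.
(In~\cite{daume}, $f,\cC,h$ are called $f_2,C_2,h_2^0$.)  We write
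$\err(g)=\Pr[g(x)\ne f(x)]$, and call $k$ \emph{compatible} at $x$ if
$\chi(f_1(x),k)=1$.  The first three definitions restate those
of~\cite{daume}.

\begin{definition}\label{def:chi}
The constraint is \emph{correct} if $f(x)$ is almost surely compatible at
$x$.  Its \emph{discrimination} is $1/\Pr[\chi(f_1(x),h(x))=1]$.
\end{definition}

\begin{definition}\label{def:weak}
The predictor $h$ is \emph{weakly useful} with margin $\gamma>0$ if, for all
labels $k\ne l$,
\[
\Pr[h(x)=k]\ge\gamma
\quad\text{and}\quad
\Pr[f(x)=l\mid h(x)=k]\ge\Pr[f(x)=l]+\gamma .
\]
\end{definition}

The second inequality points in the direction printed in~\cite{daume}: a
prediction of $k$ is evidence \emph{against} $k$.  In case this is a
misprint, we also treat the \emph{reversed} definition, in which the
inequality reads $\Pr[f(x)=l\mid h(x)=k]\le\Pr[f(x)=l]-\gamma$.  Summing over
$l\neq k$ shows that this implies the form used by Blum and Mitchell,
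$\Pr[f(x)=k\mid h(x)=k]\ge\Pr[f(x)=k]+\gamma$.  All of our theorems hold for
both the printed and the reversed definition.

\begin{definition}\label{def:noise}
The class $\cC$ is \emph{PAC-learnable with noise} if some algorithm $A$
does the following for every distribution and every target in $\cC$.  It
receives $\ep,\de$, a bound $\eta_0<1/K$, and examples whose labels are
independently replaced by another label with probability $\eta$, where
$0\le\eta\le\eta_0$.  With probability at least $1-\de$, it returns a
$g\in\cC$ with $\err(g)\le\ep$.
\end{definition}

As usual in PAC learning, the sample size is bounded independently of the
distribution and the target.  We write $m(\ep,\de)$ for this bound when
$\eta_0=0$.  As in~\cite{daume}, no bound on running time is imposed.

The hypotheses of the hints theorem are as follows.\footnote{The statement
in~\cite{daume} also lists $h$ among the objects for which $\chi$ is correct,
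though the definition of correctness there does not involve $h$.  Requiring
$h(x)$ to be always compatible would make the discrimination $1$ and the
theorem vacuous.}
\begin{quote}
\textbf{(H)} The class $\cC$ is PAC-learnable with noise, $h$ is weakly
useful, and $\chi$ is correct with discrimination at least $2(K-1)$.
\end{quote}

\examplebox{Take $\cC=\{f,f',h\}$, which is finite and so learnable with
noise.  Let $\chi(a,k)=1$ exactly when $a\in\{k,\unk\}$.  Under either target,
$\chi$ is correct and each label has probability $1/2$.  The label is $1$
with probability $1$ given $h(x)=2$, and is $2$ with probability $4/5$ given
$h(x)=1$.  So $h$ has margin $3/10$.  Its predictions pass only on $x_3$ and
$x_4$, so the discrimination is $4$, and (H) holds.}

\subsection{One-sided Learning with Hints}\label{sec:algorithms}

The conclusion of the hints theorem is not formally defined
in~\cite{daume}.  We define it with the label budget as a parameter.

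\begin{definition}\label{def:hints}
The class $\cC$ is \emph{PAC-learnable with one-sided hints from
$n(\ep,\de)$ labels} if some algorithm returns a $g\in\cC$ with
$\err(g)\le\ep$, with probability at least $1-\de$, whenever the stated
hypotheses hold.  The algorithm receives $\ep,\de,\gamma,h,\chi$, at most
$n(\ep,\de)$ labeled examples $(x,f(x))$, and as many hinted examples
$(x,f_1(x))$ as it likes.  All inputs are independent draws from $\cD$.
\end{definition}

This covers the loop in~\cite{daume}, which repeatedly retrains on its own
compatible predictions.  For the corrected theorems we use two other
algorithms.  The first, \textsc{Select}, uses $h$ to choose among
candidates.  It has parameters $t=\gamma^2\ep/4$, $M=m(t,\de/2)$ and
$N=\lceil 2t^{-2}(M\ln K+\ln(4/\de))\rceil$.

\begin{enumerate}
\item Draw $M$ inputs.  Run $A$ with parameters $(t,\de/2,0)$ on each of
  their $K^M$ labelings that is consistent with some member of $\cC$.  Call
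  the outputs \emph{candidates}.
\item Draw $N$ fresh pairs $(x_j,x'_j)$ of independent inputs.  Return the
  candidate $g$ that minimizes
  \[
  \hat S(g)=\frac1N\sum_{j=1}^N
  \Bigl(\one[g(x_j)=h(x_j)]-\one[g(x_j)=h(x'_j)]\Bigr).
  \]
  (Under the reversed definition, maximize instead.)
\end{enumerate}

Step~1 is the device of Hopkins et al.~\cite{hklm}.  The score in step~2 is
due to Dasgupta and Ghosh~\cite{dg}.  The second algorithm, \textsc{Keep},
uses only the hints.

\begin{enumerate}
\item Draw hinted examples.  Whenever exactly one label is compatible, keep
  the input with that label.
\item Once $m(\ep/2,\de)$ examples are kept, run $A$ on them with parameters
  $(\ep/2,\de,0)$.
\end{enumerate}

\subsection{Analysis}\label{sec:analysis}

We begin with the hints theorem as formally stated, with the ordinary PAC
budget.

\begin{theorem}\label{thm:plain}
Under (H), $\cC$ is PAC-learnable with one-sided hints from $m(\ep,\de)$
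labels.
\end{theorem}

This holds for a trivial reason, and it saves no labels.  The text
of~\cite{daume} claims more: that a small labeled set suffices, and that
iterating on hinted data then makes the error arbitrarily small.  The next
theorem refutes this claim for every algorithm, every number of labels and
every finite requirement on the discrimination.

\begin{theorem}\label{thm:lower}
For all $K\ge2$ and $\Delta\ge2(K-1)$ there are $\gamma,\ep_0>0$ such that,
for every integer $d\ge1$, there exist $\cC,\cD,f_1,\chi$ and $h\in\cC$ with
the following properties.
\begin{enumerate}
\item[(a)] Every target in $\cC\setminus\{h\}$ satisfies (H), with margin
  $\gamma$ and discrimination at least $\Delta$.
\item[(b)] For $0<\ep\le\ep_0$, every algorithm that uses at most
  $d/(16\ep)$ labeled examples has error greater than $\ep$ with probability
  at least $1/7$, for some such target.  This holds even if it knows
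  $\cD,f_1,\chi$ and $h$ completely.
\item[(c)] Without hints, $\lceil20d/\ep\rceil$ labeled examples suffice for
  error at most $\ep$ with failure probability less than $1/7$, for every
  distribution and every target in $\cC$.
\end{enumerate}
\end{theorem}

The distribution stays fixed as $\ep\to0$, and the ratio of the two bounds
does not depend on $K$ or $\Delta$.  The idea is that the conditions on $h$
and $\chi$ depend only on the joint law of the hint, the prediction and the
label.  Exchanging the labels of two equally likely regions that share a
hint and a prediction does not change this law.

To exclude such exchanges, we restore the assumption of Blum and Mitchell.

\begin{definition}\label{def:view}
A function $v$ on $\cX$ is an \emph{independent view} if, for every
$g\in\cC$, the variables $v(x)$ and $g(x)$ are independent given $f(x)$.
\end{definition}

This holds when $x$ has two parts that are independent given the label, with
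$\cC$ reading one and $v$ the other.  Either the predictor or the hint can
play the role of $v$.

\begin{theorem}\label{thm:pred}
Suppose that $\cC$ is PAC-learnable with noise, and that $h$ is weakly useful
and an independent view.  Then $\cC$ is PAC-learnable with one-sided hints
from no labels: \textsc{Select} succeeds using $M+2N$ inputs.
\end{theorem}

Thus one assumption added to (H) gives the intended conclusion for every
$K$, but it also makes the constraint unnecessary.  In the second correction
the constraint does the work.  The constant $2(K-1)$ is retained, and is now
required of each wrong label separately.

\begin{theorem}\label{thm:hint}
Suppose that $\cC$ is PAC-learnable with noise, $\chi$ is correct, and $f_1$
is an independent view.  Suppose also that, for every label $l$ of positive
probability and every $k\ne l$,
\[
\Pr[\chi(f_1(x),k)=1\mid f(x)=l]\le\frac1{2(K-1)} .
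\]
Then $\cC$ is PAC-learnable with one-sided hints from no labels:
\textsc{Keep} succeeds using at most $2m(\ep/2,\de)$ hinted examples in
expectation.
\end{theorem}

\examplebox{Given $f(x)=1$, the input is $x_1$ or $x_3$.  On these two inputs
$f'$ takes different values, and so do the hint and $h$.  Hence neither the
hint nor $h$ is an independent view.  Accordingly, \textsc{Select} gives $f$
and $f'$ the same expected score, $-3/8$, and \textsc{Keep} never retains
$x_3$ or $x_4$.}

\section{Discussion}\label{sec:discussion}

Under its own hypotheses, the hints theorem guarantees no better order of
label complexity than supervised learning.  This is a worst-case statement
about small $\ep$, and it does not conflict with the experiments
of~\cite{daume}.  Theorems~\ref{thm:pred} and~\ref{thm:hint} change both the
assumptions and the algorithm, so they are not guarantees for the original
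self-training loop.  We have not treated the two-sided corollary or the
Hamming-loss variant.

We know of no earlier refutation of the hints theorem, but our tools are
established ones.  The averaging in Theorem~\ref{thm:lower}(b) is that of
Ehrenfeucht et al.~\cite{ehkv}.  The closest result is due to Ben-David et
al.~\cite{blp}, who show that knowing the input distribution saves only a
constant factor for basic classes on the line.  Our addition is the label
exchange, which places such a problem inside (H).

Theorem~\ref{thm:pred} is a multiclass relative of the theorem
in~\cite{bm}.  Shnayder et al.~\cite{safp} analyze its score under their
``categorical'' condition, which is essentially our reversed definition, and
the zero-row-sum observation in our proof appears there.  Liu and
Guo~\cite{lg} use the same score as a loss for noisy labels.  Wang et
al.~\cite{wnr} give a general framework for learning from an observable loss
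whose excess controls the error.  The condition in Theorem~\ref{thm:hint} is
a bound of the ``ambiguity degree'' type from partial-label
learning~\cite{cst,ld}, where learnability is known under weaker bounds.
The stronger bound buys a very short proof and a single call to $A$.

By contrast, \textsc{Select} may call $A$ exponentially often, so
Theorem~\ref{thm:pred} is a statement about sample size only.  We leave open
whether it has an efficient counterpart for $K\ge3$.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof (Theorem~\ref{thm:plain})]
Definition~\ref{def:noise} allows $\eta=\eta_0=0$.  So run $A$ on the
$m(\ep,\de)$ labeled examples and return its output.
\end{proof}

The remaining proofs use two standard facts.
\begin{itemize}
\item \emph{Hoeffding's inequality}~\cite{hoeffding}.  The mean of $N$
  i.i.d.\ variables in $[-1,1]$ differs from its expectation by more than $t$
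  with probability at most $2e^{-Nt^2/2}$.
\item \emph{Uniform convergence}~\cite{vc}.  Suppose that a (suitably
  measurable) family of events cuts out at most polynomially many subsets of
  any $n$ points.  Then empirical frequencies converge in probability to the
  true probabilities, uniformly over the family, at a rate that does not
  depend on the distribution.
\end{itemize}

\begin{proof}[Proof (Theorem~\ref{thm:lower})]
\emph{The joint law.}  We first choose a law $P$ for a hint $a$, a
prediction $b$ and a label $y$.  Put $\alpha=1/(4\Delta)$,
$\gamma=\alpha^2/K^3$, and
\[
p_l=(1-\alpha)\one[l=1]+\alpha/K,\qquad
c_k=(1-\alpha)\one[k=2]+\alpha/K .
\]
Let $\tau=\gamma$ (for the reversed definition, $\tau=-\gamma$), and set
\[
P[y=l,\ b=k]=p_lc_k+\tau\bigl(1-K\,\one[l=k]\bigr).
\]
These numbers are positive, since $p_lc_k\ge K\gamma$.  The second term sums
to zero over either index, so the marginals are $p$ and $c$.  We have
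$c_k\ge\gamma$, and $P[y=l\mid b=k]=p_l+\tau/c_k$ for $l\ne k$.  This gives
margin $\gamma$.

Using an independent coin, let $a=\unk$ with probability $2\alpha$ and $a=y$
otherwise.  Let $\chi(a,k)=1$ exactly when $a\in\{k,\unk\}$.  Then
$\chi(a,y)=1$ always, and
\[
P[\chi(a,b)=1]\le P[a=\unk]+P[y\ne1]+P[b\ne2]\le4\alpha=1/\Delta .
\]

\emph{The class.}  Call the triples $(a,b,y)=(\unk,2,1)$ and $(\unk,2,2)$
\emph{special}.  Let $\mu>0$ be the smaller of their probabilities, and put
$\ep_0=\mu/4$.  To draw an input $x=(a,b,y,i,u)$ from $\cD$, draw $(a,b,y)$
from $P$, then $i$ uniformly from $\{1,\dots,d\}$ and, independently of $i$,
$u$ uniformly from $[0,P(a,b,y))$.  Set $f_1(x)=a$ and $h(x)=b$.  For
$\theta\in[0,\mu]^d$, define
\[
f_\theta(x)=
\begin{cases}
3-y & \text{if $(a,b,y)$ is special and $u<\theta_i$,}\\
y   & \text{otherwise.}
\end{cases}
\]
Let $\cC$ consist of $h$ and all the $f_\theta$.

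\emph{Part (a).}  For each $i$, the function $f_\theta$ changes label $1$ to
$2$ on mass $\theta_i/d$, and label $2$ to $1$ on the same mass.  All of this
happens where $a=\unk$ and $b=2$.  So $(f_1(x),h(x),f_\theta(x))$ has law $P$
for every $\theta$, which gives the conditions on $h$ and $\chi$.

It remains to check learnability with noise.  Where $g(x)\ne f(x)$, the noisy
label equals $f(x)$ with probability at least $1-\eta_0$ and equals $g(x)$
with probability at most $\eta_0$.  So the noisy error of $g$ exceeds that
of $f$ by at least $(1-2\eta_0)\err(g)$, and $\eta_0<1/2$.  The class labels
any $n$ inputs in at most $(n+1)^d+1$ ways.  By uniform convergence,
minimizing the empirical noisy error therefore satisfies
Definition~\ref{def:noise}.

\emph{Part (b).}  Choose each $\theta_i$ independently and uniformly from
$\{0,4\ep\}$.  Hinted examples do not depend on $\theta$.  Let $R_i$ be the
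set of inputs with a special triple, index $i$ and $u<4\ep$.  It has mass
$8\ep/d$.  Switching $\theta_i$ changes every label in $R_i$ and no other.

With $n\le d/(16\ep)$ labeled examples, none falls in $R_i$ with probability
at least $1-8\ep n/d\ge1/2$.  Given this event, $\theta_i$ is still uniform
and is independent of the output $g$.  Hence $g$ errs at any fixed
$x\in R_i$ with overall probability at least $1/4$.  Let $Z$ be the mass of
the errors of $g$ in $\bigcup_iR_i$.  Then $Z\le8\ep$, and
\[
2\ep\le\E Z\le\ep+7\ep\Pr[Z>\ep].
\]
So $\Pr[\err(g)>\ep]\ge1/7$ on average over $\theta$, and thus for some
$\theta$.

\emph{Part (c).}  Take $n=\lceil20d/\ep\rceil$ labeled examples.  Return $h$
if it is consistent with them, and otherwise a consistent $f_{\hat\theta}$.
If the target is $h$, the error is zero.  Suppose it is $f_\theta$.  If
$\err(h)>\ep$, then $h$ is consistent with probability at most
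$e^{-\ep n}\le e^{-20}$.

Among any $n+1$ inputs, at most $2d$ have a label that the other $n$ labels
fail to determine within the family $\{f_{\theta'}\}$.  Indeed, for each $i$
the only possible exceptions are the special inputs of index $i$ whose $u$
is nearest to $\theta_i$, one on each side (tied inputs determine each
other).  By exchangeability, $\E\err(f_{\hat\theta})\le2d/(n+1)\le\ep/10$.
By Markov's inequality, the total failure probability is at most
$1/10+e^{-20}<1/7$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:pred})]
We use the printed definition; for the reversed one, negate $W$, $S$ and
$\hat S$.  Put $p_l=\Pr[f(x)=l]$ and $c_k=\Pr[h(x)=k]$, both positive by weak
usefulness.  Let $W_{lk}=\Pr[h(x)=k\mid f(x)=l]-c_k$.  For $k\ne l$, Bayes'
rule gives
\[
W_{lk}=\frac{c_k}{p_l}\bigl(\Pr[f(x)=l\mid h(x)=k]-p_l\bigr)\ge\gamma^2 .
\]
Each row of $W$ sums to zero, so $W_{ll}\le0$.  All entries lie in $[-1,1]$,
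so $\gamma^2\le W_{lk}-W_{ll}\le2$ for $k\ne l$.  Because $h$ is an
independent view, the expected score of any fixed $g\in\cC$ is
$S(g)=\E\,W_{f(x),g(x)}$.  Therefore
\[
\gamma^2\err(g)\le S(g)-S(f)\le2\err(g).
\]

One of the labelings tried in step~1 is the true one.  So, except with
probability $\de/2$, some candidate $g^*$ has $\err(g^*)\le t$.  By
Hoeffding's inequality, except with probability $2K^Me^{-Nt^2/2}\le\de/2$,
every candidate has $|\hat S-S|\le t$.  When both events hold, the output
$g$ satisfies
\[
\gamma^2\err(g)\le S(g)-S(f)\le S(g^*)-S(f)+2t\le4t=\gamma^2\ep .\qedhere
\]
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:hint})]
By correctness, every kept example carries its true label.  A union bound
over the $K-1$ wrong labels gives $\Pr[\text{kept}\mid f(x)=l]\ge1/2$, so
each kept example costs at most two draws in expectation.  Being kept depends
only on $f_1(x)$, which is an independent view.  Hence, for every $g\in\cC$,
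\[
\Pr[g(x)\ne f(x)\mid\text{kept}]
\ge\sum_l\Pr[f(x)=l,\ g(x)\ne l]\,\Pr[\text{kept}\mid f(x)=l]
\ge\tfrac12\err(g).
\]
The kept examples are i.i.d.\ from $\cD$ conditioned on being kept.  So, with
probability at least $1-\de$, the output of $A$ makes the left side at most
$\ep/2$.
\end{proof}

\end{document}
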